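# On the Iteration Count of Overlapping Schwarz Methods in $\boldsymbol H(\mathbf{curl};\Omega)$ and $\boldsymbol H(\mathrm{div};\Omega)$ on Uniformly Refined Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract:** On convex domains, two-level overlapping Schwarz methods in $\boldsymbol H(\mathbf{curl};\Omega)$ and $\boldsymbol H(\mathrm{div};\Omega)$ have condition number at most $C(1+H/\delta)$, for subdomain size $H$ and overlap $\delta\le H$. Hence conjugate gradients halve the energy error within $C\sqrt{H/\delta}$ steps. We prove that this many steps are needed for the worst right-hand side, when the fine mesh is a uniform refinement of the coarse tetrahedral mesh and the local solvers are exact. More generally, with $N\ge2$ subdomains and any symmetric coarse correction of rank $M$, both the additive and the symmetric multiplicative method need $c\sqrt{H/\delta}\,(1+M/N)^{-1/4}$ steps. The proof shows that the lower part of the spectrum has no large gaps.

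**Keywords:** Maxwell equations, Nédélec elements, Raviart–Thomas elements, overlapping domain decomposition, conjugate gradients, lower bounds.

## 1 Introduction

Overlapping Schwarz methods are mostly used with the preconditioned conjugate gradient method (PCG). Their theory estimates the condition number $\kappa$ and concludes that $C\sqrt\kappa\ln(1/\varepsilon)$ steps reduce the error by a factor $\varepsilon$. This conclusion can be very pessimistic. An operator with two distinct eigenvalues needs two steps, whatever $\kappa$ is. Thus even a sharp condition number estimate leaves the iteration count undetermined.

For scalar second order problems, Dryja and Widlund [8] proved $\kappa\le C(1+H/\delta)$, and Brenner [5] proved a matching lower bound for small overlap. Less is known about the interior of the spectrum. The case of two subspaces is described in [3], and separable geometries can be treated by Fourier analysis (see, e.g., [7]). For structured matrices, weak clustering at $1$ is shown in [16], where the observed growth of the iteration count is attributed to the outliers.

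In $\boldsymbol H(\mathbf{curl};\Omega)$ and $\boldsymbol H(\mathrm{div};\Omega)$, the bounds of Toselli [17] and of Hiptmair and Toselli [12] were quadratic in $H/\delta$. Liang, Xu and Zhang [14] obtained $C(1+H/\delta)$ on convex domains. Oh and Zhang [15] treated general domains for lowest order elements with natural boundary conditions. All of these are upper bounds.

We ask whether the iteration count implied by [14] can be lowered by a finer spectral analysis, a multiplicative sweep or a different coarse space. For uniformly refined meshes and exact local solvers, we prove that halving the error takes, in the worst case, at least
$$c\,\sqrt{H/\delta}\;(1+M/N)^{-1/4}$$
steps, for every symmetric coarse correction of rank $M$. On convex domains this order is attained by the method of [14] when $M\simeq N$, and by spectral coarse spaces for larger $M$. We know of no earlier lower bound of this kind for two-level overlapping methods, even for the Poisson equation.

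The proof has three ingredients. First, the mesh is periodic along each coarse face, and the periodic problem has Bloch waves for a whole interval of eigenvalues. Second, these waves must be cut off. Multiplying by a cutoff function creates a curl or a divergence that is too large, so we cut off potentials instead. They come from a discrete Cartan formula which respects both neighbouring subdomains. Third, residuals are measured on the product of the local spaces. This locates eigenvalues with *relative* accuracy, which is needed at the bottom of the spectrum.

Section 2 collects notation and a polynomial inequality. Section 3 proves the lower bound in $\boldsymbol H(\mathbf{curl};\Omega)$, and Section 4 carries it over to $\boldsymbol H(\mathrm{div};\Omega)$. Section 5 gives upper bounds, and Section 6 concludes.

## 2 Model problems and preliminaries

Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz polyhedron. We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the $L^2(D)$ inner product and norm, and omit $D$ for integrals over the whole domain. We identify fields with differential forms, so that $d$ is grad, curl and div on forms of degree $0$, $1$ and $2$.

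Let $\mathcal T_h$ be a shape-regular and quasi-uniform tetrahedral mesh. Let $V^0,V^1,V^2,V^3$ be the complex of Lagrange, first kind Nédélec, Raviart–Thomas and discontinuous elements of a fixed order, with vanishing traces on $\partial\Omega$. The model problem is to find $u\in V:=V^k$ such that
$$a(u,v):=(du,dv)+(u,v)=(f,v)\qquad\forall v\in V. \tag{2.1}$$
Here $k=1$ gives $\boldsymbol H(\mathbf{curl};\Omega)$ and $k=2$ gives $\boldsymbol H(\mathrm{div};\Omega)$. We denote the operator of (2.1) by $A_h$, and the energy norms on $\Omega$ and $D$ by $\|\cdot\|_a$ and $\|\cdot\|_{a,D}$. Constants $c,C>0$ depend only on $\Omega$, the element order, and the shape-regularity and quasi-uniformity of the meshes. Eigenvalues are counted with multiplicity.

Call a form *piecewise smooth* if it is smooth on the closed simplices of a locally finite subdivision of the mesh and has single-valued traces on their subsimplices. The canonical interpolant $\Pi$ is defined by moments of traces, and it commutes with $d$ by Stokes' formula [1]. Both facts apply to piecewise smooth forms. Together with scaling they give
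$$d\Pi w=\Pi dw,\qquad \|\Pi w\|_{L^\infty(\tau)}\le C\|w\|_{L^\infty(\tau)}\quad(\tau\in\mathcal T_h). \tag{2.2}$$
If $w$ is a finite element form and $\chi$ is a piecewise smooth function, then
$$\|\Pi(\chi w)-\chi w\|_\tau+h\|d\Pi(\chi w)-\chi\,dw\|_\tau\le Ch\|\nabla\chi\|_{L^\infty(\tau)}\|w\|_\tau. \tag{2.3}$$
To see this, subtract a constant from $\chi$, write $d\Pi(\chi w)=\Pi(\chi\,dw)+\Pi(d\chi\wedge w)$, and use (2.2) and inverse inequalities.

Let $B_h^{-1}$ be a symmetric positive definite preconditioner, and let $e_m$ be the PCG error after $m$ steps in exact arithmetic. By a theorem of Greenbaum [10],
$$\rho_m:=\max_{e_0\ne0}\frac{\|e_m\|_a}{\|e_0\|_a}=\min_{\substack{\deg p\le m\\ p(0)=1}}\ \max_{\lambda\in\operatorname{spec}(B_h^{-1}A_h)}|p(\lambda)|. \tag{2.4}$$
Every $e_0\in V$ occurs for some $f$ with zero initial guess. For $0<\varepsilon\le1/2$ we set
$$m(\varepsilon):=\min\{m:\rho_m\le\varepsilon\},\qquad L:=\ln(1/\varepsilon).$$
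Chebyshev polynomials give the classical bound $m(\varepsilon)\le C\sqrt\kappa\,L$.

For equally spaced points, inequalities of the following type are due to Ehlich and Zeller [9] and to Coppersmith and Rivlin [6]. We include a proof for general point sets.

**Lemma 2.1.** *Let a finite set $\Sigma\subset[0,1]$ meet every closed subinterval of $[0,1]$ of length $\gamma$. If $1\le m\le1/(12\gamma)$, then every real polynomial $p$ of degree at most $m$ satisfies*
$$\|p\|_\infty:=\max_{[0,1]}|p|\le e^{260m^2\gamma}\max_\Sigma|p|.$$

*Proof.* The Markov brothers' inequality on $[0,1]$ implies $\|p^{(j)}\|_\infty\le(2m^2)^j\|p\|_\infty/j!$. If $m^2\gamma\le1/4$, the claim follows from $\|p\|_\infty\le\max_\Sigma|p|+2m^2\gamma\|p\|_\infty$.

Otherwise let $j=\lceil60m^2\gamma\rceil\le64m^2\gamma$, so that $2j\gamma\le1$. Take a subinterval of length $2j\gamma$ containing a maximum point of $|p|$, and divide it into $2j$ equal parts. Choose $x_1,\dots,x_j\in\Sigma$ in every second part. Then $|x_i-x_{i'}|\ge|i-i'|\gamma$. On this subinterval the Lebesgue constant of the nodes is at most
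$$\sum_{i=1}^j\frac{(2j)^{j-1}}{(i-1)!\,(j-i)!}=\frac{(4j)^{j-1}}{(j-1)!}\le e^{4j}.$$
The interpolation remainder is at most
$$\frac{(4jm^2\gamma)^j}{(j!)^2}\|p\|_\infty\le\Big(\frac{4e^2m^2\gamma}{j}\Big)^j\|p\|_\infty\le\tfrac12\|p\|_\infty .$$
Hence $\|p\|_\infty\le2e^{4j}\max_\Sigma|p|$, which gives the claim. $\square$

## 3 Lower bounds in $\boldsymbol H(\mathbf{curl};\Omega)$

As in [14], the subdomains $\Omega_1,\dots,\Omega_N$ are the elements of a shape-regular and quasi-uniform tetrahedral mesh $\mathcal T_H$ of size $H$.

The Kuhn triangulation of $\mathbb R^3$ is cut out by the planes $\hat x_i\in\mathbb Z$ and $\hat x_i-\hat x_j\in\mathbb Z$. The *uniform refinement by an integer factor $\nu$* maps $\{\nu\ge\hat x_1\ge\hat x_2\ge\hat x_3\ge0\}$ affinely onto each $\overline\Omega_i$ and transports this triangulation. Every coarse face is then divided by lines parallel to its edges, so the result is conforming. For $\nu=2^j$ this is the usual $j$-fold regular refinement [2].

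**Assumption 1.** *We have $N\ge2$, and $\mathcal T_h$ is the uniform refinement of $\mathcal T_H$ by a factor $\nu$. Each $\Omega_i'$ is obtained from $\Omega_i$ by adding, $\ell$ times, all fine elements that touch the current set, where $1\le\ell\le\nu$. We put $h=H/\nu$ and $\delta=\ell h$.*

Let $V_i$ consist of the members of $V$ that vanish outside $\Omega_i'$, and let $P_i$ be the $a$-orthogonal projection onto $V_i$. Put $E_j=(I-P_j)\cdots(I-P_1)$ and $E_0=I$. We write $T$ for either of the one-level operators
$$T_{\rm ad}=\sum_{i=1}^NP_i,\qquad T_{\rm mu}=I-E_N^*E_N,$$
where adjoints refer to $a$. We consider all symmetric positive definite preconditioners such that
$$B_h^{-1}A_h=T+R,\qquad R=R^*,\qquad\operatorname{rank}R\le M. \tag{3.1}$$

The method of [14] is $T_{\rm ad}+P_H$, where $P_H$ is the $a$-orthogonal projection onto the finite element space on $\mathcal T_H$. For it, $M\le CN$. More generally, let $P_0$ be the $a$-orthogonal projection onto any coarse space $V_0$. Then (3.1) holds with $M=2\dim V_0$ for $T+P_0$, for the balanced operator $P_0+(I-P_0)T(I-P_0)$, and for the symmetrized sweep with a coarse step in any position.

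We state the main result now and prove it at the end of the section. Put
$$\kappa_M:=\frac H\delta\Big(1+\frac MN\Big)^{-1/2}.$$

**Theorem 3.1.** *Let Assumption 1 hold and let $k=1$. There is a constant $\lambda_*\in(0,1)$ such that every preconditioner (3.1) has the following properties.*

*(a) Every closed interval in $[0,\lambda_*]$ of length $C/\kappa_M$ contains an eigenvalue of $B_h^{-1}A_h$. In particular, the condition number is at least $c\kappa_M$.*

*(b) $\rho_m\ge\exp(-Cm^2/\kappa_M)$ for $1\le m\le c\kappa_M$. Consequently,*
$$m(\varepsilon)\ge c\min\{\sqrt{\kappa_ML},\ \kappa_M\},\qquad m(1/2)\ge c\sqrt{\kappa_M}. \tag{3.2}$$

**Remark 3.1.** PCG minimizes the energy error over the Krylov space. So (b) also holds for the energy error of every other Krylov method with the same preconditioner.

We keep the letter $k$ below, since $k=1$ is used only in (3.8). In the proofs all spaces are complexified, and inner products are conjugate-linear in the second argument. This does not change the eigenvalues.

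### 3.1 Approximate eigenvectors in the product space

Equip $\mathbf V=V_1\times\dots\times V_N$ with the inner product $\langle\mathbf u,\mathbf v\rangle=\sum_ia(u_i,v_i)$ and its norm $\|\cdot\|_{\mathbf V}$. Let $\sigma=0$ if $T=T_{\rm ad}$, and $\sigma=1$ if $T=T_{\rm mu}$. Define
$$G\mathbf v=\sum_iv_i,\qquad (W\mathbf v)_i=v_i+\sigma P_i\sum_{j>i}v_j,\qquad b(\mathbf u,\mathbf v)=\langle W\mathbf u,W\mathbf v\rangle.$$
For $\lambda>0$, define
$$r_\lambda(\mathbf u,\mathbf v)=a(G\mathbf u,G\mathbf v)-\lambda b(\mathbf u,\mathbf v),\qquad \|\mathbf v\|_\lambda^2=\|G\mathbf v\|_a^2+\lambda b(\mathbf v,\mathbf v).$$
The representation in (i) below is standard, cf. [11].

**Lemma 3.2.** *(i) We have $T=G(W^*W)^{-1}G^*$ and $\|\mathbf v\|_{\mathbf V}\le2\|W\mathbf v\|_{\mathbf V}$.*

*(ii) Let $\mathcal U\subset\mathbf V$ be a subspace and let $\gamma\le1/2$. Suppose that $|r_\lambda(\mathbf u,\mathbf v)|\le\gamma\|\mathbf u\|_\lambda\|\mathbf v\|_\lambda$ for all $\mathbf u\in\mathcal U$ and $\mathbf v\in\mathbf V$. Then $T$ has at least $\dim\mathcal U$ eigenvalues within distance $4\gamma\lambda$ of $\lambda$.*

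*Proof.* (i) Since $G^*u=(P_iu)_i$, the case $\sigma=0$ is clear. For $\sigma=1$, the solution of $W^*\mathbf w=G^*u$ is $w_j=P_jE_{j-1}u$. Hence
$$\|\mathbf w\|_{\mathbf V}^2=\|u\|_a^2-\|E_Nu\|_a^2=a(T_{\rm mu}u,u),$$
which is the representation. The inequality follows from $2\operatorname{Re}\langle W\mathbf v,\mathbf v\rangle=\|\mathbf v\|_{\mathbf V}^2+\|G\mathbf v\|_a^2$.

(ii) By (i), the positive eigenvalues of $T$ are those of the pencil $a(G\mathbf u,G\mathbf v)=\lambda'b(\mathbf u,\mathbf v)$. In the inner product of $\|\cdot\|_\lambda$, the form $r_\lambda$ is represented by a self-adjoint operator with eigenvalues $(\lambda'-\lambda)/(\lambda'+\lambda)$. Its restriction to $\mathcal U$ has norm at most $\gamma$. So at least $\dim\mathcal U$ of these numbers lie in $[-\gamma,\gamma]$. For them, $\lambda/3\le\lambda'\le3\lambda$ and $|\lambda'-\lambda|\le4\gamma\lambda$. $\square$

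### 3.2 The periodic problem at a coarse face

Fix an interior coarse face $F$. Label the adjacent subdomains $1$ and $2$, in the order in which the sweep visits them. They need not be consecutive in the sweep. Let $\nu t_1,\nu t_2$ be two edge vectors of $F$, and let $\Lambda=\mathbb Zt_1+\mathbb Zt_2$. Choose orthonormal coordinates centred at the barycentre of $F$, with $\Omega_1\subset\{x_3<0\}$, $\Omega_2\subset\{x_3>0\}$, and the $x_2$-axis parallel to $t_2$.

Extend the two affine Kuhn meshes to their half-spaces. This gives a conforming $\Lambda$-periodic mesh $\mathcal T_F$ of $\mathbb R^3$. Its elements form flat layers, of thickness $h_-\simeq h$ below $F$ and $h_+\simeq h$ above $F$. Every element touches both planes that bound its layer. Put $\delta_\pm=\ell h_\pm$ and $h_*=\min(h_-,h_+)$.

Let $s$ be an integer with
$$C_1\ell\le s\le c_1\nu, \tag{3.3}$$
where $C_1\ge2$ is sufficiently large and $c_1\le1$ is sufficiently small. Let $\mathcal B_F$ be a ball about the origin, of radius $cH$, whose double lies in $\overline\Omega_1\cup\overline\Omega_2$. Membership of an element in $\Omega_i'$ is decided within distance $C\delta\le Cc_1H$ of it. Hence, within $\mathcal B_F$,
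$$\mathcal T_h=\mathcal T_F,\qquad\Omega_1'=\{x_3<\delta_+\},\qquad\Omega_2'=\{x_3>-\delta_-\}, \tag{3.4}$$
and no other $\Omega_i'$ meets $\mathcal B_F$.

Let $X^j$ be the space of all finite element $j$-forms on $\mathcal T_F$ that vanish outside the slab $S=\{-sh_-<x_3<sh_+\}$. Let $X_1^j$ consist of those that also vanish for $x_3>\delta_+$, and $X_2^j$ of those that also vanish for $x_3<-\delta_-$. The next lemma uses the extrusion idea of Bossavit [4].

**Lemma 3.3.** *There are linear maps $J:X^j\to X^{j-1}$, $j=1,2,3$, such that*
$$w(\cdot+t_1)-w=dJw+Jdw,\qquad\|Jw\|_\tau\le Ch\|w\|_{\omega_\tau}, \tag{3.5}$$
*where $\omega_\tau$ is the union of the elements within distance $Ch$ of $\tau$. They commute with translations in $\Lambda$ and map $X_i^j$ into $X_i^{j-1}$ for both $i=1,2$.*

*Proof.* Let $\iota_{t_1}$ denote contraction with $t_1$, and set
$$\mathcal Ew(x)=\int_0^1(\iota_{t_1}w)(x+\alpha t_1)\,d\alpha.$$
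Cartan's formula gives $w(\cdot+t_1)-w=d\mathcal Ew+\mathcal Edw$ for smooth $w$. By mollification it holds for $w\in X^j$ in the sense of distributions.

For each element $\tau$, the set $\{\alpha\in[0,1]:x+\alpha t_1\in\tau\}$ is empty or an interval, with endpoints piecewise affine in $x$. Thus $\mathcal Ew$ is piecewise polynomial on a locally finite subdivision of the mesh. Cartan's formula shows that $d\mathcal Ew$ is locally bounded. So the traces of $\mathcal Ew$ agree across faces, and hence on all subsimplices.

Therefore $J=\Pi\mathcal E$ is well defined, and (3.5) follows from (2.2) and an inverse inequality. Both $\Pi$ and $\mathcal E$ commute with lattice translations. Since $t_1$ is parallel to $F$, both preserve vanishing on a union of layers. $\square$

For $0<\theta\le\pi$, call $w$ a *$\theta$-wave* if $w(\cdot+t_1)=e^{\mathrm i\theta}w$ and $w(\cdot+t_2)=w$. Write points as $x=\alpha_1t_1+\alpha_2t_2+(0,0,x_3)$. Let $Y$ be the union of the elements in $S$ whose barycentres have $\alpha_1,\alpha_2\in[0,1)$. The lattice translates of $Y$ tile $S$.

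Put $K=(e^{\mathrm i\theta}-1)^{-1}J$. By (3.5), every $\theta$-wave in $X^k$ satisfies
$$w=dKw+Kdw,\qquad\|Kw\|_Y\le C(h/\theta)\|w\|_Y. \tag{3.6}$$
Let $Z(\theta)$ be the finite-dimensional space of $\theta$-waves $z\in X^k$ with $dz=0$, and let $Z_i(\theta)=Z(\theta)\cap X_i^k$. Let $Q$ be the $(\cdot,\cdot)_Y$-orthogonal projection onto $Z_1(\theta)$. On $Z_1(\theta)\times Z_2(\theta)$ consider the pencil
$$(z_1+z_2,y_1+y_2)_Y=\lambda\big[(z_1+\sigma Qz_2,\,y_1+\sigma Qy_2)_Y+(z_2,y_2)_Y\big]. \tag{3.7}$$
Let $\mu(\theta)$ be its smallest positive eigenvalue.

**Lemma 3.4.** *The function $\mu$ is well defined and continuous on $(0,\pi]$. It satisfies $\mu(\pi)\ge c_2$, and $\mu(\theta)\le C_2\ell\theta$ for $1/s\le\theta\le\pi$.*

*Proof.* The quadratic form in brackets in (3.7) lies between $\frac13$ and $3$ times $\|z_1\|_Y^2+\|z_2\|_Y^2$. Thus all eigenvalues are at most $6$. Moreover, up to a factor $3$, $1/\mu(\theta)$ equals
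$$\max_{0\ne z\in Z_1+Z_2}\ \min_{z_1+z_2=z}\frac{\|z_1\|_Y^2+\|z_2\|_Y^2}{\|z\|_Y^2}.$$

(1) *A decomposition.* Let $\vartheta(x_3)$ equal $1$ for $x_3\le0$, equal $0$ for $x_3\ge h_+$, and be affine in between. For $z\in Z(\theta)$ put
$$z_1=d\Pi(\vartheta Kz),\qquad z_2=d\Pi((1-\vartheta)Kz).$$
Then $z_i\in Z_i(\theta)$ and $z_1+z_2=z$. By (2.3) and (3.6), $\|z_i\|_Y\le C\theta^{-1}\|z\|_Y$. Hence $Z_1+Z_2=Z$, and the positive eigenvalues at $\theta=\pi$ are at least $c_2$.

(2) *Continuity.* Identify a $\theta$-wave with its degrees of freedom on one representative of each $\Lambda$-orbit of subsimplices. In these coordinates, $dK$ and the Gram matrix of $(\cdot,\cdot)_Y$ depend continuously on $\theta$. By (3.6), $dK$ projects the $\theta$-waves of $X^k$ onto $Z(\theta)$, and those of $X_i^k$ onto $Z_i(\theta)$. These spaces therefore have constant dimensions and locally continuous bases. The left side of (3.7) has constant rank $\dim Z(\theta)$, which is positive by step (3) with $\theta=1/s$. So $\mu$ is well defined and continuous.

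(3) *The upper bound.* Since all eigenvalues are at most $6$, we may assume that $\ell\theta$ is below a small constant. This includes $\theta=1/s$ if $C_1$ is large. Choose $\xi\in\mathbb R$ with $\xi\,(t_1)_1=\theta$. Then $|\xi|\simeq\theta/h$, and $e^{\mathrm i\xi x_1}$ is a $\theta$-wave.

Fix $\chi_0\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-\frac14,\frac14]$. Set
$$p=\chi_0(\theta x_3/h_*)\,e^{\mathrm i\xi x_1},\qquad\phi=e^{-\mathrm i\xi x_1}dx_2. \tag{3.8}$$
Since $\theta\ge1/s$, the form $z=d\Pi p=\Pi dp$ belongs to $Z(\theta)$. It is bounded by $C\theta/h$ and vanishes for $|x_3|>Ch/\theta$. Hence $\|z\|_Y^2\le Ch\theta$.

On the strip $-\delta_-\le x_3\le\delta_+$, the cutoff in (3.8) equals $1$. There we have
$$dp\wedge\phi=\mathrm i\xi\,dx_1\wedge dx_2,\qquad|\phi|=1,\qquad|d\phi|=|\xi|,\qquad|z-dp|\le Ch\xi^2\le|\xi|/2. \tag{3.9}$$
The last estimate follows from (2.2), because $\Pi$ reproduces constant forms. In particular $z\neq0$.

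Let $z=z_1+z_2$ with $z_i\in Z_i(\theta)$. The trace of $z_1$ vanishes on the upper plane of the strip and equals that of $z$ on the lower plane. The form $z_1\wedge\phi$ is $\Lambda$-periodic, and $dz_1=0$. Stokes' formula on $(\mathbb R^2/\Lambda)\times(-\delta_-,\delta_+)$ gives
$$c|\xi|h^2\le\Big|\int_{x_3=-\delta_-}z\wedge\phi\Big|=\Big|\int z_1\wedge d\phi\Big|\le C|\xi|(h^2\delta)^{1/2}\|z_1\|_Y.$$
Thus $\|z_1\|_Y^2\ge ch/\ell\ge c(\ell\theta)^{-1}\|z\|_Y^2$, and $\mu(\theta)\le C_2\ell\theta$ follows. $\square$

### 3.3 Localization

Define the patch and the cutoff
$$D=\bigcup_{-s\le j_1,j_2<s}(Y+j_1t_1+j_2t_2),\qquad\chi=\chi_0(\alpha_1/s)\,\chi_0(\alpha_2/s)\,\chi_3,$$
where $\chi_3=\chi_0(x_3/(sh_*))$. By (3.3), $D$ lies in $\mathcal B_F$ and contains a neighbourhood of $\operatorname{supp}\chi$ of width $csh$. Also $|\nabla\chi|\le C/(sh)$, and $\|w\|_D=2s\|w\|_Y$ for $\theta$-waves.

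For $z\in Z(\theta)$ and $v\in V$ we define
$$\tilde z=d\Pi(\chi Kz),\qquad\hat v=dK\Pi(\chi v).$$
Both forms are closed. Both are supported in $D$ if $C_1$ is large, since $\Pi$ and $K$ enlarge supports by at most $Ch$. By (3.4) and Lemma 3.3, $z\in Z_i(\theta)$ implies $\tilde z\in V_i$, and $v\in V_i$ implies $\hat v\in X_i^k$, for $i=1,2$.

**Lemma 3.5.** *Let $\eta=1/(s\theta)$. For all $z\in Z(\theta)$ and $v\in V$,*
$$\|\tilde z-\chi z\|\le C\eta\|z\|_D,\qquad|a(\tilde z,v)-(z,\hat v)|\le C\eta\|z\|_D\|v\|_{a,D}. \tag{3.10}$$
*If $z$ is $(\cdot,\cdot)_Y$-orthogonal to $Z_i(\theta)$ and $v\in V_i$, where $i\in\{1,2\}$, then $(z,\hat v)=0$.*

*Proof.* The first estimate is (2.3) with $w=Kz$, combined with (3.6).

Put $v_\chi=\Pi(\chi v)$. By (2.3) and $sh\le H\le C$,
$$\|v_\chi-\chi v\|\le Cs^{-1}\|v\|_D,\qquad\|dv_\chi\|\le C(sh)^{-1}\|v\|_{a,D}.$$
Then (3.5) gives $\|Kdv_\chi\|\le C\eta\|v\|_{a,D}$. Since $z$ is a $\theta$-wave, a change of variables shows that
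$$(z,\,v_\chi(\cdot+t_1)-v_\chi)=(z,\,(e^{\mathrm i\theta}-1)v_\chi).$$
So (3.5) yields $(z,v_\chi)=(z,\hat v)+(z,Kdv_\chi)$. As $d\tilde z=0$, we obtain
$$a(\tilde z,v)-(z,\hat v)=(\tilde z-\chi z,v)+(z,\chi v-v_\chi)+(z,Kdv_\chi).$$
All three integrands are supported in $D$, and $s^{-1}\le\pi\eta$. This proves (3.10).

Finally, let $v\in V_i$. The locally finite sum
$$y=\sum_{j\in\mathbb Z^2}e^{-\mathrm ij_1\theta}\,\hat v(\cdot+j_1t_1+j_2t_2)$$
belongs to $Z_i(\theta)$, and $(z,\hat v)=(z,y)_Y$. This gives the last claim. $\square$

We can now locate the eigenvalues of the one-level operators.

**Theorem 3.6.** *Let Assumption 1 hold and let $k=1$. There are constants $\lambda_*\in(0,1)$, $c_0$ and $C_0$ such that every closed interval in $[0,\lambda_*]$ of length $g\ge C_0\delta/H$ contains at least $c_0N(gH/\delta)^2$ eigenvalues of $T$.*

*Proof.* Let $\lambda\ge g/2$ be the midpoint of the interval. We take $\lambda_*\le c_2$ small and a constant $A\ge\max(C_1,2C_2)$ large, as specified below. The constants $c,C$ in steps (1)–(4) do not depend on these two choices. Put
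$$s=\lceil A\ell/g\rceil,\qquad C_0=2A/c_1,\qquad\bar\eta=\frac{C_2\ell}{s\lambda}.$$
Then (3.3) holds, and
$$\bar\eta\lambda\le C_2g/A,\qquad\bar\eta\le2C_2/A\le1. \tag{3.11}$$

(1) *A wave with eigenvalue $\lambda$.* Fix an interior face. By Lemma 3.4, $\mu(1/s)\le\bar\eta\lambda\le\lambda\le\mu(\pi)$. Hence $\mu(\theta)=\lambda$ for some $\theta\in[1/s,\pi]$. Since $\lambda\le C_2\ell\theta$, we have $\eta\le\bar\eta$.

Let $(z_1,z_2)$ be a corresponding eigenvector of (3.7), and put
$$z=z_1+z_2,\qquad w=z_1+\sigma Qz_2\in Z_1(\theta),\qquad z^\perp=z_2-Qz_2.$$
Equation (3.7) and the definition of $Q$ give, with respect to $(\cdot,\cdot)_Y$,
$$z-\lambda w\perp Z_1(\theta),\qquad z-\lambda(z_2+\sigma w)\perp Z_2(\theta),\qquad z^\perp\perp Z_1(\theta). \tag{3.12}$$
Normalize by $\|z\|_D=1$. Testing (3.7) with the eigenvector gives
$$\|w\|_D,\ \|z_2\|_D,\ \|z^\perp\|_D\le\lambda^{-1/2}. \tag{3.13}$$

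(2) *The cutoff keeps a fixed part of the wave.* Write $1-\chi_3=\zeta_1+\zeta_2$, where the smooth functions $\zeta_1$ and $\zeta_2$ are supported in $x_3<0$ and $x_3>0$. Then $y_i=d\Pi(\zeta_iKz)$ belongs to $Z_i(\theta)$. By (2.3) and (3.6), $\|y_i-\zeta_iz\|_Y\le C\bar\eta\|z\|_Y$. By (3.12) and (3.13), $|(z,y_i)_Y|\le C\sqrt\lambda\|z\|_Y^2$. Therefore
$$\|z\|_Y^2=(z,\chi_3z)_Y+\sum_{i=1}^2(z,\zeta_iz)_Y\le\|z\|_Y\|\chi_3z\|_Y+C(\sqrt\lambda+\bar\eta)\|z\|_Y^2.$$
For small $\lambda_*$ and large $A$, this gives $\|\chi_3z\|_Y\ge\frac12\|z\|_Y$. For large $A$ we also have $\chi=\chi_3$ on at least $s^2/16$ translates of $Y$. Hence $\|\chi z\|\ge1/16$. Increasing $A$ if necessary, we get from (3.10)
$$\|\tilde z\|\ge1/32. \tag{3.14}$$

(3) *The residual on one patch.* Let $\mathbf u_D\in\mathbf V$ have components $\tilde z_1,\tilde z_2$ in the two subdomains at the face, and zero components elsewhere. Then $G\mathbf u_D=\tilde z$.

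Let $\mathbf v\in\mathbf V$ and $v'=(W\mathbf v)_1\in V_1$. No other subdomain meets $D$. So the only nonzero components of $W\mathbf u_D$ are
$$\tilde z_1+\sigma P_1\tilde z_2=\tilde w+\sigma P_1\widetilde{z^\perp}\qquad\text{and}\qquad\tilde z_2.$$
Since $\tilde w\in V_1$ and $\tilde z_2\in V_2$, the definition of $W$ gives
$$a(\tilde w,v')=a(\tilde w,v_1+\sigma v_2),\qquad a(\tilde z_2,(W\mathbf v)_2)=a(\tilde z_2,v_2).$$
Consequently,
$$r_\lambda(\mathbf u_D,\mathbf v)=a(\tilde z,G\mathbf v)-\lambda\Big[a(\tilde w,v_1)+a(\tilde z_2+\sigma\tilde w,v_2)+\sigma a(\widetilde{z^\perp},v')\Big].$$
Apply (3.10) to each of the four terms. Since $G\mathbf v=v_1+v_2$ on $D$, the main terms add up to
$$(z-\lambda w,\hat v_1)+(z-\lambda(z_2+\sigma w),\hat v_2)-\lambda\sigma(z^\perp,\widehat{v'}).$$
This vanishes by (3.12) and Lemma 3.5. With (3.13), the errors give
$$|r_\lambda(\mathbf u_D,\mathbf v)|\le C\bar\eta\Big[\|G\mathbf v\|_{a,D}+\sqrt\lambda\,\big(\|v_1\|_{a,D}+\|v_2\|_{a,D}+\|v'\|_{a,D}\big)\Big]. \tag{3.15}$$

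(4) *All patches.* The ball $\mathcal B_F$ contains at least $c(\nu/s)^2$ translates of $D$ by vectors in $2s\Lambda$, and the construction applies to each. There are at least $N/2$ interior faces, and their balls are disjoint. We obtain at least $cN(\nu/s)^2$ patches with disjoint interiors.

Let $\mathbf u=\sum_D\beta_D\mathbf u_D$. By (3.14), $\|\mathbf u\|_\lambda\ge\|G\mathbf u\|_a\ge|\beta|/32$, where $|\beta|$ is the Euclidean norm. In particular, the $\mathbf u_D$ are linearly independent. By (3.15), the Cauchy–Schwarz inequality and Lemma 3.2(i),
$$|r_\lambda(\mathbf u,\mathbf v)|\le C\bar\eta|\beta|\Big(\|G\mathbf v\|_a^2+\lambda\|\mathbf v\|_{\mathbf V}^2+\lambda\|W\mathbf v\|_{\mathbf V}^2\Big)^{1/2}\le C\bar\eta\|\mathbf u\|_\lambda\|\mathbf v\|_\lambda.$$
By (3.11), we can fix $A$ so that $C\bar\eta\le1/2$ and $4C\bar\eta\lambda\le g/2$. Lemma 3.2(ii) then gives $cN(\nu/s)^2$ eigenvalues in the interval. Finally, $\nu/s\ge gH/(2A\delta)$. $\square$

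**Proof of Theorem 3.1.** Let $g=C/\kappa_M$, with $C$ so large that $g\ge C_0\delta/H$ and $c_0N(gH/\delta)^2>M$. Consider an interval in $[0,\lambda_*]$ of length $g$ with midpoint $\lambda$. By Theorem 3.6, the corresponding spectral subspace of $T$ has dimension greater than $M$. It therefore contains some $u\ne0$ with $Ru=0$. Then
$$\|(T+R-\lambda)u\|_a\le\tfrac g2\|u\|_a,$$
so the interval contains an eigenvalue of $T+R$.

If $g\le\lambda_*/2$, it follows that $\lambda_{\min}\le g$ and $\lambda_{\max}\ge\lambda_*/2$. Otherwise $\kappa_M\le C$, and the condition number bound is trivial. This proves (a).

For (b), rescale $[0,\lambda_*]$ to $[0,1]$ and apply Lemma 2.1 with $\gamma=g/\lambda_*$. Together with (2.4), this gives $\rho_m\ge\exp(-260m^2g/\lambda_*)$ for $1\le m\le\lambda_*/(12g)$. The estimates (3.2) follow, using $m(\varepsilon)\ge1$. $\square$

**Remark 3.2.** Theorems 3.1 and 3.6 also hold for the Poisson problem with Lagrange elements, under Assumption 1. Let $V_i^0$ be the local Lagrange spaces. The gradient identifies them isometrically with $dV_i^0\subset V_i$. The forms $\tilde z_1,\tilde w$ lie in $dV_1^0$, and $\tilde z_2$ lies in $dV_2^0$. So the proofs apply with $dV_i^0$ in place of $V_i$.

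## 4 Extension to $\boldsymbol H(\mathrm{div};\Omega)$

Now let $k=2$. The spaces $V_i$ consist of Raviart–Thomas fields, and $Z(\theta)$ consists of divergence-free waves.

**Theorem 4.1.** *Under Assumption 1, Theorems 3.1 and 3.6 hold for $k=2$.*

*Proof.* Lemma 3.3 was proved for forms of degree $1$, $2$ and $3$. The value $k=1$ entered only through the pair (3.8). Replace that pair by
$$p=\chi_0(\theta x_3/h_*)\,e^{\mathrm i\xi x_1}dx_2,\qquad\phi=e^{-\mathrm i\xi x_1}.$$
Then $z=\Pi dp\in Z(\theta)$ is again bounded by $C\theta/h$ and vanishes for $|x_3|>Ch/\theta$. On the overlap strip, $dp=\mathrm i\xi e^{\mathrm i\xi x_1}dx_1\wedge dx_2$, so all four relations in (3.9) hold. Since $z_1\wedge\phi$ is again a periodic $2$-form, Stokes' formula gives Lemma 3.4 as before. The remaining proofs are unchanged. $\square$

## 5 Upper bounds on convex domains

We show that the dependence on $H/\delta$ and $M/N$ in (3.2) cannot be improved.

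**Theorem 5.1.** *Let $\Omega$ be convex, let Assumption 1 hold, and let $k\in\{1,2\}$.*

*(a) There is a constant $C_3$ such that, for every $M\ge C_3N$, some coarse space of dimension at most $M$ gives $m(\varepsilon)\le C(1+\kappa_M)^{1/2}L$ for $T+P_0$.*

*(b) For the method $T_{\rm ad}+P_H$ of [14] and $\ln2\le L\le H/\delta$,*
$$c\sqrt{H/\delta}\;L^{1/2}\le m(\varepsilon)\le C\sqrt{H/\delta}\;\min\{L,\ N^{1/4}L^{3/4}\}.$$

The proof rests on the following count. It applies the small-overlap argument of [8, 14] at an intermediate scale.

**Lemma 5.2.** *Under the same hypotheses, for each integer $1\le n\le H/\delta$, the operator $T$ has at most $C_3Nn^2$ eigenvalues below $cn\delta/H$.*

*Proof.* Let $V^{j,\perp}$ be the $L^2$-orthogonal complement of $\ker d$ in $V^j$. Each $u\in V$ has a unique discrete Helmholtz decomposition $u=dp+w$ with $p\in V^{k-1,\perp}$ and $w\in V^{k,\perp}$. It satisfies $\|u\|_a^2=\|dp\|^2+\|w\|_a^2$.

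On a convex domain there are linear maps $\Theta$ from $V^{j,\perp}$ into $H^1$ such that
$$|\Theta v|_{H^1(\Omega)}+h^{-1}\|v-\Theta v\|\le C\|dv\|. \tag{5.1}$$
For $j=0$ take the identity. For $j=1,2$, see [14, Lemmas 2.1 and 4.1] and the embeddings stated there, or [18, Chapter 10].

Let $\{\vartheta_i\}$ be the usual piecewise linear partition of unity subordinate to $\{\Omega_i'\}$, with $0\le\vartheta_i\le1$ and $|\nabla\vartheta_i|\le C/\delta$. The gradients vanish outside the set $O$ of points within distance $C\delta$ of the coarse faces. Put $u_i=d\Pi(\vartheta_ip)+\Pi(\vartheta_iw)\in V_i$, so that $G\mathbf u=u$. Each $\Omega_i'$ meets boundedly many others, so $\|W\|\le C$. By (2.3), (5.1) and $h\le\delta$,
$$b(\mathbf u,\mathbf u)\le C\|u\|_a^2+C\delta^{-2}\big(\|\Theta p\|_O^2+\|\Theta w\|_O^2\big).$$

Refine $\mathcal T_H$ uniformly by the factor $n$. Since $H/n\ge\delta$, at most $CNn^2$ of the resulting tetrahedra $\omega$ meet $O$. Each set $O\cap\omega$ lies in boundedly many slabs of width $C\delta$. If $\varphi\in H^1(\omega)$ has mean zero, the trace inequality on plane sections and the Poincaré inequality give
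$$\|\varphi\|_{O\cap\omega}^2\le C\delta\,(H/n)\,|\varphi|_{H^1(\omega)}^2.$$
Require $\Theta p$ and $\Theta w$ to have mean zero on all these $\omega$. This defines a subspace of $V$ of codimension at most $C_3Nn^2$. On it, Lemma 3.2(i) and (5.1) give
$$a(T^{-1}u,u)=\min_{G\mathbf v=u}b(\mathbf v,\mathbf v)\le C\frac{H}{n\delta}\|u\|_a^2.$$
The min–max principle completes the proof. $\square$

**Proof of Theorem 5.1.** (a) Take the largest integer $n\le H/\delta$ with $C_3Nn^2\le M$. Let $V_0$ be spanned by the eigenvectors counted in Lemma 5.2. Then the spectrum of $T+P_0$ lies in $[cn\delta/H,\,C]$, and $H/(n\delta)\le C(1+\kappa_M)$. The classical PCG bound gives the claim.

(b) The lower bound is (3.2) with $M\le CN$. By [14, Theorems 3.1 and 4.3], the eigenvalues $\lambda_1\le\lambda_2\le\dots\le\lambda_{\max}$ of $T_{\rm ad}+P_H$ lie in $[c\delta/H,\,C]$. This gives the upper bound with $L$. Since $P_H\ge0$, combining it with Lemma 5.2 yields
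$$\lambda_{\max}/\lambda_j\le C(1+\kappa_j)\qquad\text{for all }j.$$

We remove the first $j_0=\lceil L\rceil$ eigenvalues one at a time, as in Jennings [13]. Put
$$n_j=\big\lceil\sqrt{\lambda_{\max}/\lambda_j}\,\big\rceil,\qquad\beta_j=\lambda_j/\sin^2(\pi/(4n_j))\ge\lambda_{\max}.$$
Evaluate the Chebyshev polynomial of degree $n_j$ at $1-2x/\beta_j$. The result equals $1$ at $x=0$, vanishes at $x=\lambda_j$, and has modulus at most $1$ on $[0,\lambda_{\max}]$.

Multiply these polynomials for $j\le j_0$. If eigenvalues remain, multiply also by the Chebyshev residual polynomial that is bounded by $\varepsilon$ on $[\lambda_{j_0},\lambda_{\max}]$. The product is bounded by $\varepsilon$ on the spectrum. Its degree is at most
$$C\sum_{j\le j_0}(1+\kappa_j)^{1/2}+C(1+\kappa_{j_0})^{1/2}L\le CL+C\sqrt{H/\delta}\,N^{1/4}L^{3/4}.$$
Since $L\le H/\delta$, the second term dominates, and (2.4) gives the claim. $\square$

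## 6 Conclusions

For uniformly refined meshes on convex domains, the method of [14] has condition number of exact order $H/\delta$. Its worst-case PCG iteration count for a fixed tolerance has exact order $\sqrt{H/\delta}$. This holds in both $\boldsymbol H(\mathbf{curl};\Omega)$ and $\boldsymbol H(\mathrm{div};\Omega)$, for every fixed element order and every overlap $\delta=\ell h\le H$. With exact local solvers, neither a symmetric multiplicative sweep nor another coarse space of dimension $O(N)$ changes the order of the lower bound.

The dependence on the tolerance can be improved for bounded $N$. For $L\le H/\delta$, the power of $L$ lies between $1/2$ and $3/4$, and we have not determined it. Our lower bounds use the periodicity of the mesh along coarse faces, and they do not cover unstructured refinements or inexact local solvers.

## References

[1] D. N. Arnold, R. S. Falk and R. Winther. Finite element exterior calculus, homological techniques, and applications. *Acta Numerica*, 15:1–155, 2006.

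[2] J. Bey. Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes. *Numerische Mathematik*, 85:1–29, 2000.

[3] P. E. Bjørstad and J. Mandel. On the spectra of sums of orthogonal projections with applications to parallel computing. *BIT*, 31:76–88, 1991.

[4] A. Bossavit. Extrusion, contraction: their discretization via Whitney forms. *COMPEL*, 22:470–480, 2003.

[5] S. C. Brenner. Lower bounds for two-level additive Schwarz preconditioners with small overlap. *SIAM Journal on Scientific Computing*, 21:1657–1669, 2000.

[6] D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM Journal on Mathematical Analysis*, 23:970–983, 1992.

[7] V. Dolean, M. J. Gander and L. Gerardo-Giorda. Optimized Schwarz methods for Maxwell's equations. *SIAM Journal on Scientific Computing*, 31:2193–2213, 2009.

[8] M. Dryja and O. B. Widlund. Domain decomposition algorithms with small overlap. *SIAM Journal on Scientific Computing*, 15:604–620, 1994.

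[9] H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86:41–44, 1964.

[10] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik*, 33:181–194, 1979.

[11] M. Griebel and P. Oswald. On the abstract theory of additive and multiplicative Schwarz algorithms. *Numerische Mathematik*, 70:163–180, 1995.

[12] R. Hiptmair and A. Toselli. Overlapping and multilevel Schwarz methods for vector valued elliptic problems in three dimensions. In *Parallel Solution of Partial Differential Equations*, IMA Volumes in Mathematics and its Applications 120, pages 181–208. Springer, 2000.

[13] A. Jennings. Influence of the eigenvalue spectrum on the convergence rate of the conjugate gradient method. *Journal of the Institute of Mathematics and its Applications*, 20:61–72, 1977.

[14] Q. Liang, X. Xu and S. Zhang. On a sharp estimate of overlapping Schwarz methods in H(curl;Ω) and H(div;Ω). arXiv:2304.10026, 2023.

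[15] D.-S. Oh and S. Zhang. New analysis of overlapping Schwarz methods for vector field problems in three dimensions with generally shaped domains. arXiv:2404.11986, 2024.

[16] A. Rifqui, A. Ratnani and S. Serra-Capizzano. Block Schwarz methods and preconditioning strategies using generalized locally Toeplitz tools, part I. arXiv:2602.04603, 2026. See also part II, arXiv:2612.31702, 2026.

[17] A. Toselli. Overlapping Schwarz methods for Maxwell's equations in three dimensions. *Numerische Mathematik*, 86:733–752, 2000.

[18] A. Toselli and O. Widlund. *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.
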